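# Effects of Balance in Vote Delegation: How Much Can the Majority Lose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Is vote delegation safe whenever it evens out voting weights? We study simple weighted majority among $n$ voters who independently support the preferred alternative with a fixed probability $p\in(1/2,1)$. Gersbach, Schneider and Shahkar asked whether some measure of balance of the weights is monotonically related to the probability that this alternative wins. We show that, for large $n$, no measure consistent with the Lorenz order has this property, and we determine how close such a measure can come. Among weights with losing probability at least $\varepsilon$, the largest factor by which a move to more balanced weights can multiply that probability is
$$\Theta\Big(\min\big\{\ln(1/\varepsilon),\ (n/\ln n)^{1/4}\big\}\Big),$$
with constants depending only on $p$. The lower bound arises from uniformly random delegation. The upper bound comes from one explicit measure, which depends on $p$ and predicts the losing probability within the same factor. In contrast, the Gini coefficient, the variance, and the Theil and Hoover indices can all be wrong by a factor exponential in $n$.

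## 1 Introduction

Proof-of-Stake blockchains and DAOs decide by weighted voting, and many of them let passive token holders delegate their weight. Whether delegation has improved such a system is often judged by a single number, such as the Gini coefficient of the resulting weights. This practice presumes that more balanced weights produce better decisions.

Gersbach, Schneider and Shahkar [GSS24] examine this presumption. In their model, each voter independently supports the preferred alternative $A$, the *ex-ante majority*, with probability $p>1/2$, and each delegator picks a voter uniformly at random. They prove that equal weights are best for $A$ and that a dominant voter is worst. Between these extremes, their simulations show that the winning probability is negatively correlated with four measures of imbalance. They infer that delegation typically helps $A$ when it improves balance, and they ask whether some measure of balance is monotonically related to the winning probability.

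We determine how far this inference can be turned into a theorem. "More balanced" refers to the Lorenz order: for every $j$, the $j$ largest voters hold no greater share than before. An *imbalance measure* is any function that respects this order. Its *distortion* is the largest factor by which weights that it rates as no more imbalanced can be more likely to make $A$ lose. Throughout, $p\in(1/2,1)$ is fixed, and constants may depend on it.

We obtain four findings.

First, balancing delegation can multiply the losing probability by an arbitrarily large factor. For each $k\ge2$ we construct a community of order $k^4\ln k$ voters in which $A$ loses with probability about $(1-p)^k$. With high probability, delegation makes the weights strictly more balanced and multiplies the losing probability by at least $(1-o(1))pk$ (Theorem 1).

Second, the damage is never more than logarithmic. If $A$ loses with probability $\varepsilon$, then under any more balanced weights it loses with probability $O(\varepsilon\ln(1/\varepsilon))$, whatever the number of voters (Theorem 2).

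Third, the least distortion of an imbalance measure on $n$ voters is $\Theta((n/\ln n)^{1/4})$. One explicit measure attains both this bound and the logarithmic one, so the construction is optimal in both parameters (Theorems 3 and 4).

Fourth, the four measures used in [GSS24] have distortion exponential in $n$. Moreover, any single function of the weights that is used for two fixed values of $p$ has exponential distortion for one of them (Propositions 1 and 2).

These are worst-case statements, and they are compatible with the correlations observed on random weights. For governance, they mean that an improvement of the whole Lorenz curve gives an approximate guarantee that an improvement of the standard indices does not.

Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 contains the construction. Sections 5 and 6 prove the matching upper bounds. Section 7 treats the standard measures, and Section 8 concludes.

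## 2 Related Literature

The model and the question are those of [GSS24]. The optimality of equal weights for equally competent voters goes back to Nitzan and Paroush [NP82] and Shapley and Grofman [SG84]. Manfredi [Man26] compares uninformative random weights with equal weights in large groups. Kahng et al. [KMP18] show that delegation can do harm by concentrating weight. In our construction it does harm while dispersing weight. Feichtinger et al. [FFVW23] use inequality indices to assess delegation in existing DAOs.

Proschan [Pro65] proved that more balanced weights give smaller tail probabilities for weighted sums of i.i.d. variables with a symmetric log-concave density. Votes are neither symmetric nor continuous. The closest approximate result we know is due to Bednorz and Tkocz [BT18, Theorem 3]. For symmetric variables satisfying a weak concentration condition, they compare the two tails up to a constant factor, after changing the threshold by a factor of two. In an election the threshold is fixed, and changing it by a constant factor can change the tail exponentially. We find the exact order of the loss for votes at the fixed majority threshold.

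Our measure is a known quantity. It is the optimal convex tail bound studied by Pinelis [Pin98] and Bentkus [Ben04], also called the buffered probability of exceedance [MU18]. Its consistency with the Lorenz order follows from the convexity argument of Marshall and Proschan [MP65], which [BT18] also uses. Our contribution is its sharp comparison with the losing probability, and its optimality among all imbalance measures.

We use the relaxed log-concavity lemma of Keller and Klein [KK19]. From their work we also take the idea of comparing weights with the local scale on which the tail decays. Electorates with a few large voters and many small ones are familiar from the oceanic games of Milnor and Shapley [MS78].

## 3 The Model

There are $n\ge2$ voters and two alternatives, $A$ and $B$. Fix $p\in(1/2,1)$, and put
$$q=1-p,\qquad \alpha_0=1-\frac1{2p}\in\Big(0,\frac12\Big).$$
Let $Y_1,\dots,Y_n$ be independent, with $Y_i=1$ (voter $i$ is an $A$-voter) with probability $p$ and $Y_i=0$ otherwise. We allow real weights and normalize them to lie in $\Delta_n=\{w\in\mathbb R^n_{\ge0}:\sum_iw_i=1\}$. The share cast for $A$ is $T_w=\sum_iw_iY_i$. Ties are broken by a fair coin, so $A$ loses with probability
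$$F(w)=P(T_w<\tfrac12)+\tfrac12P(T_w=\tfrac12).$$
We have $q^n\le F(w)\le1/2$. The upper bound holds because $F(w)$ is nonincreasing in $p$ and equals $1/2$ at $p=1/2$.

In *conventional voting*, the delegators abstain. In *post-delegation voting*, each delegator independently adds their weight to that of a uniformly random voter. We write $w^d$ for the resulting normalized vector, so that $A$ loses with probability $\mathbb EF(w^d)$.

We call $v$ *more balanced* than $w$, written $v\prec w$, if for each $1\le j<n$ the sum of the $j$ largest entries of $v$ is at most that of $w$. It is *strictly* more balanced if all these inequalities are strict. By Rado's theorem, $v\prec w$ exactly when $v$ is a convex combination of permutations of $w$ [MOA11].

An *imbalance measure* is a function $I:\Delta_n\to\mathbb R$ such that $I(v)\le I(w)$ whenever $v\prec w$. It may depend on $n$ and $p$. Every symmetric convex function is an imbalance measure. This includes the four measures of [GSS24], applied to normalized weights:

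| Measure | Formula |
|---|---|
| Gini | $\frac1{2n}\sum_{i,j}\lvert w_i-w_j\rvert$ |
| Variance | $\frac1n\sum_i(w_i-1/n)^2$ |
| Theil | $\sum_iw_i\ln(nw_i)$ |
| Hoover | $\frac12\sum_i\lvert w_i-1/n\rvert$ |

For any function $I:\Delta_n\to\mathbb R$ and $0<\varepsilon\le q$, define its *distortion* by
$$\operatorname{dist}_p(I,\varepsilon)=\sup\Big\{\frac{F(v)}{F(w)}:\ I(v)\le I(w),\ F(w)\ge\varepsilon\Big\}.$$
For $\varepsilon=q^n$ the last constraint is void, and we write $\operatorname{dist}_p(I)$. The losing probability is a nondecreasing function of $I$ exactly when $\operatorname{dist}_p(I)=1$.

**Example 1.** Let $p=0.7$, $w=(3,3,1,0,0)/7$ and $v=(3,1,1,1,1)/7$. Then $v\prec w$, but
$$F(w)=q^3+3pq^2=0.216,\qquad F(v)=q(1-p^4)+pq^4=0.23364.$$
Thus exact monotonicity already fails with five voters. The substantive question is how large the failure can be.

## 4 Delegation under a Two-Level Distribution

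In this section, $k$ large voters face many small voters, whose combined vote is almost deterministic. We choose the weights so that the support of one large voter is just enough for $A$. Delegation then spreads the large voters' share over $k+1$ voters, after which $A$ needs two of them.

The margins involved have order $k^{-2}$. They must exceed the small voters' fluctuations, which have order $n^{-1/2}$, by a factor of order $\sqrt{\ln k}$. This is the source of the fourth root.

**Theorem 1.** *Let $k\ge2$ be an integer and $n\ge32\alpha_0^{-2}k^4\ln k$. Put $\xi=\exp(-\alpha_0^2n/(16k^4))$, so that $\xi\le k^{-2}$. There are positive weights $w\in\Delta_n$ and finitely many delegators, all but one of equal weight, such that:*

1. *$(1-\xi)q^k\le F(w)\le(q+p\xi)^k$.*
2. *With probability at least $1-2k/n$, the vector $w^d$ is strictly more balanced than $w$ and $F(w^d)\ge(1-\xi)(1+kp)q^k$.*

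*On the latter event,*
$$\frac{F(w^d)}{F(w)}\ge(1-k^{-2})\,e^{-p/(qk)}\,(1+kp).\tag{1}$$

*Proof.* Set
$$\alpha=\frac{p-1/2}{p-1/(k+1/2)},\qquad\eta=\frac{\alpha_0}{4k^2}.$$
Then $\alpha_0<\alpha<1$ and $\xi=e^{-n\eta^2}$. By the choice of $\alpha$, and since $(2k+1)(k+1)\le4k^2$,
$$p(1-\alpha)+\frac{\alpha}{k+1/2}=\frac12,\qquad
\frac\alpha k-\frac\alpha{k+1/2}\ \ge\ \frac\alpha{k+1/2}-\frac\alpha{k+1}\ \ge\ \eta.\tag{2}$$

Let $w$ have $k$ large entries $a=\alpha/k$ and $n-k$ small entries $b=(1-\alpha)/(n-k)$. Let $v$ have $k+1$ large entries $a'=\alpha/(k+1)$ and $n-k-1$ small entries $b'=(1-\alpha)/(n-k-1)$. Since $\alpha_0n>k+1$, we have $a>a'>b'>b$, and each vector has at least $n/2$ small entries.

For either vector, let $X$ be the weight that the small voters cast for $A$, minus its mean $p(1-\alpha)$. Their squared weights sum to at most $2/n$. Hoeffding's inequality therefore bounds each of $P(X\ge x)$ and $P(X\le-x)$ by $e^{-nx^2}$ for $x>0$.

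*Conventional voting.* Suppose that $j$ large voters of $w$ support $A$. If $j=0$, then (2) gives $T_w\le\frac12-\eta+X$, so $A$ loses with probability at least $1-\xi$. If $j\ge1$, then $T_w\ge\frac12+j\eta+X$, so $A$ loses with probability at most $\xi^{j^2}\le\xi^j$. Hence
$$(1-\xi)q^k\le F(w)\le\sum_{j=0}^k\binom kjp^jq^{k-j}\xi^j=(q+p\xi)^k.$$

*Weights near $v$.* With probability $q^{k+1}+(k+1)pq^k=(1+kp)q^k$, at most one large voter of $v$ supports $A$. In that case (2) gives $T_v\le\frac12-\eta+X$. Thus
$$P(T_v<\tfrac12)\ge(1-\xi)(1+kp)q^k.$$
There are finitely many vote profiles. So every $v'\in\Delta_n$ close enough to $v$ satisfies $F(v')\ge P(T_v<\frac12)$ and has all its entries in $(b,a)$.

Such a $v'$ is strictly more balanced than $w$. Indeed, for $j\le k$ its $j$ largest entries sum to less than $ja$, and for $k<j<n$ its $n-j$ smallest entries sum to more than $(n-j)b$.

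*Post-delegation voting.* Put $\lambda=(a-b)/(a'-b')>1$ and $\kappa=\lambda b'-b>0$. Then $a+\kappa=\lambda a'$ and $b+\kappa=\lambda b'$. Take one delegator of weight $a-b$, and $m$ delegators of weight $n\kappa/m$ each.

With probability $1-k/n$, the first delegator picks a small voter, whose weight becomes $a$. As $m\to\infty$, the weight that each voter receives from the other delegators tends to $\kappa$ in probability. For large $m$, therefore, $w^d$ lies in the above neighborhood of a permutation of $v$ with probability at least $1-2k/n$. This proves part 2.

Finally, (1) follows from $\xi\le k^{-2}$ and $(1+p\xi/q)^k\le e^{p/(qk)}$. ∎

**Example 2.** Take $k=2$ and $p=0.7$, the value of $p$ used in the experiments of [GSS24]. Two voters hold one third of the weight each. As $n\to\infty$, delegation strictly improves balance with probability tending to one. Yet the winning probability of $A$ falls from $0.91$ to at most $0.784$. For $p$ close to $1/2$, the corresponding numbers approach $3/4$ and $1/2$.

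## 5 Delegation under Arbitrary Distributions

We now bound the damage for every initial distribution. Write $x_+=\max\{x,0\}$, and define the *buffered measure*
$$U(w)=\inf_{h>0}\ \frac1h\,\mathbb E\big(\tfrac12+h-T_w\big)_+ .$$

**Lemma 1.** *$U$ is an imbalance measure, and $F\le U$.*

*Proof.* For each $h$, the expectation is symmetric and convex in $w$, so it respects $\prec$. Taking the infimum preserves this property. Moreover, $(\frac12+h-T_w)_+/h\ge1$ whenever $T_w\le\frac12$. ∎

Consequently,
$$v\prec w\quad\Longrightarrow\quad F(v)\le U(v)\le U(w),\tag{3}$$
and it remains to compare $U(w)$ with $F(w)$. We use the following known result.

**Lemma 2** (Keller and Klein [KK19, Lemma 1.13]). *Let $V$ be a sum of finitely many independent random variables, each taking values in an interval of length $s$. Let $H(x)=P(V\le x)$. For $x_1\le x_2\le x_3$,*
$$H(x_1)H(x_3)\le H(x_2)\,H(x_1+x_3-x_2+s).$$

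Keller and Klein state this for strict upper tails. The form above follows by applying their statement to $-V$ and taking limits from the right.

For the rest of this section and for the proof of Theorem 3, fix $w\in\Delta_n$. Write $T=T_w$ and
$$G(x)=P(T\le x),\qquad g=G(\tfrac12),\qquad s=\tfrac15\,\mathbb E\big[\tfrac12-T\ \big|\ T\le\tfrac12\big].$$
Then $F(w)\le g\le2F(w)$. Also $s>0$, because $P(T=0)>0$. Call voter $i$ *large* if $w_i>s$, and let $k$ be the number of large voters.

We record two simple bounds, valid for every $h>0$. Since $(\frac12+h-T)_+\le h\mathbf 1\{T\le\frac12+h\}+(\frac12-T)_+$,
$$U(w)\le G(\tfrac12+h)+\frac{5s}{h}\,g.\tag{4}$$
Switching the vote of voter $i$ from $A$ to $B$ shows that
$$w_i\ge h\quad\Longrightarrow\quad P(Y_i=1,\ T\le\tfrac12+h)\le\frac pq\,P(Y_i=0,\ T\le\tfrac12)\le\frac pq\,g.\tag{5}$$

The next lemma says that only large voters can make a narrow victory much more likely than a defeat.

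**Lemma 3.** *$G(\frac12+s)\le(2+kp/q)\,g$. Hence $U(w)\le(7+kp/q)\,g$.*

*Proof.* Let $V=\sum_{i:\,w_i\le s}w_iY_i$, with distribution function $H$. Note that $H(\frac12)\ge g>0$. We claim that $H(\frac12+s)\le2H(\frac12)$.

Suppose not. Lemma 2 with $(x_1,x_2,x_3)=(x-2s,\frac12,\frac12+s)$ then gives
$$H(x-2s)\le\tfrac12H(x)\qquad\text{for all }x\le\tfrac12.$$
The variable $T-V$ is nonnegative and independent of $V$. Conditioning on it gives $G(x-2s)\le\frac12G(x)$ for all $x\le\frac12$. Therefore
$$5sg=\int_0^\infty G(\tfrac12-y)\,dy\le2s\sum_{j\ge0}2^{-j}g=4sg,$$
a contradiction. This proves the claim.

The probability that $T\le\frac12+s$ and no large voter supports $A$ is
$$q^kH(\tfrac12+s)\le2q^kH(\tfrac12)\le2g.$$
By (5), the probability that $T\le\frac12+s$ and some large voter supports $A$ is at most $kpg/q$. This proves the first bound. The second follows from (4) with $h=s$. ∎

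**Theorem 2.** *For every $n\ge2$ and $w\in\Delta_n$,*
$$U(w)\le\frac{20}q\,F(w)\ln\frac1{F(w)}.$$
*The same upper bound holds for $F(v)$ whenever $v\prec w$.*

*Proof.* Put $\Lambda=\ln(1/F(w))\ge\ln2$. If $G(\frac12+s)\le2g/q$, then (4) and $q<1/2$ give
$$U(w)\le(5+2/q)g\le9F(w)/q\le20\Lambda F(w)/q.$$

Otherwise, let $\mathcal E=\{T\le\frac12+s\}$. By (5), every large voter satisfies $P(Y_i=1\mid\mathcal E)\le p/2$. So $Z=\sum_{i\text{ large}}(p-Y_i)$ satisfies $\mathbb E[Z\mid\mathcal E]\ge kp/2$. Hoeffding's lemma states that $\mathbb Ee^{x(p-Y_i)}\le e^{x^2/8}$. Together with Jensen's inequality, it gives
$$e^{kp^2}\le\mathbb E[e^{2pZ}\mid\mathcal E]\le\frac{e^{kp^2/2}}{P(\mathcal E)}\le\frac{e^{kp^2/2}}{F(w)}.$$
Hence $k\le2\Lambda/p^2$, and $kp/q\le4\Lambda/q$. Lemma 3 now yields
$$U(w)\le(7+4\Lambda/q)\,g\le(7+8\Lambda)F(w)/q\le20\Lambda F(w)/q.$$
The last assertion follows from (3). ∎

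## 6 Asymptotic Behavior in the Number of Voters

Since $F(w)\ge q^n$, Theorem 2 bounds the distortion of $U$ by $O(n)$. The true order is much smaller. If there are few large voters, Lemma 3 already shows this. If there are many, then $s$ is small, and the randomness of the other votes prevents $G$ from rising too quickly just above $1/2$. To prove this, we convert a change of the threshold into a change of $p$.

**Theorem 3.** *There is a constant $C_p$ such that, for every $n\ge2$ and $w\in\Delta_n$,*
$$U(w)\le C_p\,(n/\ln n)^{1/4}\,F(w).$$

*Proof.* Put $r=(n/\ln n)^{1/4}\ge1$. If $k\le256r/q$, the result follows from Lemma 3. It also follows from Lemma 3 if $r<256/q^2$, because then $n$, and hence $k$, is bounded in terms of $p$.

Assume therefore that $k>256r/q$ and $r\ge256/q^2$. Set
$$h=s/r,\qquad u=64h/q.$$
Since $ks<1$, we have $h\le q/(256r^2)$. Thus
$$u\le\frac1{4r^2},\qquad nu^2\le\frac{\ln n}{16},\qquad\frac{4u}q=\frac{256h}{q^2}\le s.\tag{6}$$
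In particular, $16h$ and $2u$ are smaller than $p$.

Let $\varphi(t)$ be the probability that $T\le\frac12$ when each voter independently supports $A$ with probability $t$. The function $\varphi$ is nonincreasing, and $\varphi(p)=g$.

*Step 1: from the threshold to the support probability.* We show that
$$G(\tfrac12+h)\le(1+4p/q)\,g+2\varphi(p-16h).\tag{7}$$
If $\frac12<T\le\frac12+h$, then at least one of the following events occurs:
$$\mathcal E_1=\Big\{T\le\tfrac12+h,\ \sum_{i:\,w_i\ge h}w_iY_i\ge\tfrac14\Big\},\qquad
\mathcal E_2=\Big\{T\le\tfrac12+h,\ \sum_{i:\,w_i<h}w_iY_i\ge\tfrac14\Big\}.$$
By Markov's inequality and (5),
$$P(\mathcal E_1)\le4\sum_{i:\,w_i\ge h}w_i\,P(Y_i=1,\ T\le\tfrac12+h)\le4pg/q.$$

To bound $P(\mathcal E_2)$, let every $A$-voter switch to $B$ independently with probability $16h$. The new votes are independent, with support probability $p(1-16h)\ge p-16h$.

Fix an original profile in $\mathcal E_2$. Among the voters with $w_i<h$, the total weight that switches has some mean $\mu\ge4h$ and variance at most $h\mu$. By Chebyshev's inequality, this weight is below $h$ with probability at most $h\mu/(\mu-h)^2\le4/9$. So with probability at least $1/2$, the new share of $A$ is at most $\frac12$. Hence $P(\mathcal E_2)\le2\varphi(p-16h)$, which proves (7).

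*Step 2: a crude bound for a larger change.* Start with support probability $p-2u$, and let every $B$-voter switch to $A$ independently with probability $2u/(q+2u)$. The new support probability is $p$.

For any original profile, the expected weight that switches is at most $2u/q$. By Markov's inequality and (6), the weight that switches is at most $s$ with probability at least $1/2$. Lemma 3 and $k\le n$ then give
$$\varphi(p-2u)\le2G(\tfrac12+s)\le2\Big(2+\frac{np}q\Big)g\le\frac{2n}q\,g.\tag{8}$$

*Step 3: interpolation.* Let $N=\sum_{i=1}^n(p-Y_i)$ and $\pi(x)=pe^{-x}/(q+pe^{-x})$. Reweighting the profiles by $e^{xN}$ changes the support probability from $p$ to $\pi(x)$. So
$$\varphi(\pi(x))=\frac{\mathbb E[e^{xN}\mathbf 1\{T\le\frac12\}]}{\mathbb Ee^{xN}},\qquad 1\le\mathbb Ee^{xN}\le e^{nx^2/8},$$
where the bounds come from Jensen's inequality and Hoeffding's lemma.

Since $|\pi'|\le1/4$, we have $\pi(8u)\ge p-2u$. Since $u\le1$, we also have
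$$p-\pi(u)\ge pq(1-e^{-u})\ge qu/4=16h.$$
Hölder's inequality, (8) and (6) now give
$$\begin{aligned}
\varphi(p-16h)&\le\varphi(\pi(u))\le\mathbb E\big[e^{uN}\mathbf 1\{T\le\tfrac12\}\big]\\
&\le g^{7/8}\,\Big(\mathbb E\big[e^{8uN}\mathbf 1\{T\le\tfrac12\}\big]\Big)^{1/8}\\
&\le g^{7/8}\,e^{nu^2}\,\varphi(p-2u)^{1/8}\\
&\le(2/q)^{1/8}\,n^{3/16}\,g.
\end{aligned}$$

Combining this with (4) and (7),
$$U(w)\le\Big(5r+1+\frac{4p}q+2(2/q)^{1/8}n^{3/16}\Big)g.$$
Since $n^{3/16}=O(r)$ and $g\le2F(w)$, the theorem follows. ∎

The three theorems together determine the best possible distortion.

**Theorem 4.** *For each $p\in(1/2,1)$ there are constants $c,C>0$ with the following property. Let $n\ge2$, $0<\varepsilon\le q$, and*
$$R=\min\big\{\ln(1/\varepsilon),\ (n/\ln n)^{1/4}\big\}.$$
*Then*
$$cR\ \le\ \sup_{v\prec w,\ F(w)\ge\varepsilon}\frac{F(v)}{F(w)}\ \le\ \inf_I\operatorname{dist}_p(I,\varepsilon)\ \le\ \operatorname{dist}_p(U,\varepsilon)\ \le\ CR,$$
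*where $I$ ranges over all imbalance measures on $\Delta_n$. In particular,*
$$\inf_I\operatorname{dist}_p(I)=\Theta\big((n/\ln n)^{1/4}\big).$$

*Proof.* The two middle inequalities follow from the definitions and Lemma 1. If $U(v)\le U(w)$ and $F(w)\ge\varepsilon$, then Theorems 2 and 3 give $F(v)\le U(w)\le CR\,F(w)$. This is the last inequality.

For the first inequality, put
$$\gamma=\min\Big\{(\alpha_0^2/32)^{1/4},\ \frac1{2\ln(1/q)}\Big\},\qquad k=\lfloor\gamma R\rfloor.$$
If $k<2$, then $R<2/\gamma$, and $v=w=(1,0,\dots,0)$ gives the ratio $1\ge\gamma R/2$.

If $k\ge2$, then $k^4\ln k\le\gamma^4n$, so Theorem 1 applies. Its initial vector satisfies $F(w)\ge\frac34q^k\ge q^{2k}\ge\varepsilon$. By (1), some outcome $w^d\prec w$ of delegation satisfies
$$\frac{F(w^d)}{F(w)}\ge\tfrac34e^{-p/q}\,p\,(k+1)\ge\tfrac34e^{-p/q}\,p\gamma R.$$

The final assertion is the case $\varepsilon=q^n$, in which $R=(n/\ln n)^{1/4}$. ∎

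## 7 Standard Measures of Imbalance

Every function, even a constant one, has distortion at most $q^{-n}$. The four standard measures also have exponential distortion, and they can all fail on the same pair of vectors.

**Proposition 1.** *For each $p\in(1/2,1)$ there is $c>0$ such that the following holds for all large $n$. There are $v,w\in\Delta_n$ with $F(v)\ge e^{cn}F(w)$, although the Gini coefficient, the variance, the Theil index and the Hoover index are all strictly smaller at $v$ than at $w$.*

*Proof.* Put $\tau=(p-\frac12)/2$ and $\beta=\tau^2/(5\ln(1/q))$.

In $w$, one voter has weight $\alpha_0/2$, another $\lfloor n/5\rfloor$ voters share the rest equally, and all others have weight zero. The $\lfloor n/5\rfloor$ voters alone cast expected weight $p(1-\alpha_0/2)=\frac12+\tau$ for $A$. By Hoeffding's inequality,
$$F(w)\le e^{-2\tau^2\lfloor n/5\rfloor}.$$

In $v$, weight $2/3$ is divided equally among $\lceil\beta n\rceil$ voters, and the remaining $1/3$ is divided equally among all $n$ voters. If the former all support $B$, then $A$ loses. Hence
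$$F(v)\ge q^{\lceil\beta n\rceil}\ge q\,e^{-\tau^2n/5}.$$
This gives the exponential ratio.

The Gini and Hoover measures are convex, are bounded by $1$, and vanish at equal weights. So both are at most $2/3$ at $v$. Both are at least the fraction of zero entries, which at $w$ is at least $4/5-1/n$.

Every entry of $v$ is at most $1/(\beta n)$. So its Theil index is at most $\ln(1/\beta)$, while that of $w$ is at least $\frac{\alpha_0}2\ln\frac{n\alpha_0}2$. Likewise, $\sum_iv_i^2\le1/(\beta n)$, while $\sum_iw_i^2\ge\alpha_0^2/4$. For large $n$, all four comparisons are strict. ∎

The buffered measure depends on $p$. The next proposition shows that this is unavoidable, even for functions that ignore the Lorenz order.

**Proposition 2.** *For $1/2<p<p'<1$ there is $c>0$ such that, for all large $n$, every function $I:\Delta_n\to\mathbb R$ satisfies*
$$\max\{\operatorname{dist}_p(I),\ \operatorname{dist}_{p'}(I)\}\ge e^{cn}.$$

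*Proof.* Write $F_p$ to indicate the dependence on $p$. We use Cramér's theorem [DZ98] in the following form. Let $X_1,X_2,\dots$ be bounded and i.i.d., with $\mathbb EX_1<0$ and $P(X_1>0)>0$. Then $\frac1j\ln P(X_1+\dots+X_j>0)$ tends to $\min_\theta\ln\mathbb Ee^{\theta X_1}$, and the same holds with $\ge$ in place of $>$.

Put $\psi=\ln\cosh$ and $z=\frac12\ln(p/q)$. Then
$$\ln\mathbb Ee^{x(1-2Y_i)}=\psi(x-z)-\psi(z).$$
Let $\beta,\delta\in(0,1)$. Let $w$ give equal weights to $\lceil(1-\beta)n\rceil$ voters. Let $v$ consist of $\lfloor n/2\rfloor$ pairs of voters with weights proportional to $1+\delta$ and $1-\delta$. All remaining entries are zero. Applying Cramér's theorem to single voters and to pairs, respectively,
$$-\tfrac1n\ln F_p(w)\to(1-\beta)\psi(z),\qquad-\tfrac1n\ln F_p(v)\to\psi(z)-M_z(\delta),$$
where
$$M_z(\delta)=\min_\theta\tfrac12\big[\psi(\theta(1+\delta)-z)+\psi(\theta(1-\delta)-z)\big].$$

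Let $\theta^*$ be the minimizer. Since $\psi$ is convex and even, and since $\theta=z$ is a candidate,
$$\max\{\psi(\theta^*-z),\ \psi(\theta^*\delta)\}\le M_z(\delta)\le\psi(z\delta).$$
Thus $\theta^*\to z$ and $M_z(\delta)\sim z^2\delta^2/2$ as $\delta\to0$.

The ratio $\psi(z)/z^2=\int_0^1z^{-1}\tanh(zx)\,dx$ is strictly decreasing in $z>0$, because $\tanh$ is strictly concave on $[0,\infty)$. Let $z'>z$ correspond to $p'$. For small $\delta$, we can therefore choose $\beta\in(0,1)$ with
$$\frac{M_z(\delta)}{\psi(z)}<\beta<\frac{M_{z'}(\delta)}{\psi(z')}.$$
For some $c>0$ and all large $n$, it follows that
$$F_p(w)\ge e^{cn}F_p(v)\qquad\text{and}\qquad F_{p'}(v)\ge e^{cn}F_{p'}(w).$$
If $I(w)\le I(v)$, the first inequality gives $\operatorname{dist}_p(I)\ge e^{cn}$. Otherwise, the second gives $\operatorname{dist}_{p'}(I)\ge e^{cn}$. ∎

## 8 Conclusions and Open Questions

We have determined, up to constants depending on $p$, how well balance can predict the outcome of a weighted vote. For independent voters with a fixed common support probability under simple majority, three conclusions follow.

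1. Delegation can hurt the ex-ante majority even when the initial weights are highly concentrated and the new weights are strictly more balanced.
2. Whenever the new weights are more balanced, a losing probability $\varepsilon$ grows by a factor of at most $O(\min\{\ln(1/\varepsilon),(n/\ln n)^{1/4}\})$. This order is tight over initial weights with losing probability at least $\varepsilon$.
3. The buffered measure has optimal distortion up to a constant factor. The four standard measures have exponential distortion, and avoiding this requires a measure that depends on $p$.

Several questions remain. We have not determined the leading constants in Theorem 4, nor studied the cost of computing an optimal measure. Example 2 shows that more balance can lower the winning probability by almost $1/4$, and we do not know whether a larger additive loss is possible. Finally, our construction uses one large delegator. It would be interesting to know whether balancing delegation can do the same damage when all delegators have equal weight.

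## Table of Notations

| Notation | Description |
|---|---|
| $n$ | Number of voters |
| $p,\ q$ | Probabilities that a voter supports $A$ and $B$ |
| $\alpha_0$ | The constant $1-1/(2p)$ |
| $w,\ w^d$ | Normalized weights before and after delegation |
| $T_w$ | Share of the weight cast for $A$ |
| $F(w)$ | Probability that $A$ loses under $w$ |
| $v\prec w$ | $v$ is more balanced than $w$ |
| $\operatorname{dist}_p(I,\varepsilon)$ | Distortion of $I$ at losing probabilities of at least $\varepsilon$ |
| $U(w)$ | Buffered measure |
| $G,\ g$ | Distribution function of $T_w$, and its value at $1/2$ |
| $s$ | One fifth of the mean of $1/2-T_w$, given $T_w\le1/2$ |
| $k$ | Number of large voters |
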